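\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\npoly}{\textnormal{NP}}
\DeclareMathOperator{\opt}{opt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the NP-completeness of generalized\\
inverse linear programs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an LP whose objective function and right-hand side are affine in a
parameter. The inverse linear feasibility problem asks for a parameter under
which the LP is solvable and some optimal solution (optimistic scenario) or
every optimal solution (pessimistic scenario) lies in a target set. Buchheim
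and Duer showed that this problem is $\npoly$-complete for polyhedral target
sets in both scenarios, and hard already for a single target point. We give a
short proof of their theorem. The difficult part is membership in $\npoly$ in
the pessimistic scenario. For this part, we perturb the objective function
once for each target inequality and treat the size of the perturbation as one
more parameter, which turns the pessimistic question into an optimistic one.
Ordinary complementary slackness is the only optimality condition needed. The
same certificates also yield the known algorithms for complete and partial
target solutions.
\end{abstract}

\section{Introduction}\label{sec:intro}

In inverse optimization, one prescribes the outcome of an optimization problem
and looks for data that produce it. The outcome may be an observed decision
that a model should explain, or a behavior that a planner wishes to bring
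about by setting prices or capacities. Often a whole set of outcomes is
acceptable. If the planner cannot control how ties are broken, then all
optimal solutions must lie in this set. This is an inclusion between two
polyhedra, one of which moves with the unknown data, and it is not obvious
that the existence of suitable data can be certified efficiently.

\paragraph{Related literature.}
Buchheim and Duer~\cite{BD} classify the complexity of this question for LPs
with an affinely parametrized objective function and right-hand side. A
closely related model is studied by Kurtz et al.~\cite{Kurtz} under the name
of counterfactual explanations. The main result of~\cite{BD} that we address
has two parts. The problem belongs to $\npoly$ for every target
polyhedron~\cite[Theorem~8]{BD}, and it is $\npoly$-complete even for a target
singleton and a fixed objective function~\cite[Theorem~3]{BD}. Both parts hold
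in both scenarios.

Most of the work in their proof concerns membership in the pessimistic
scenario. From the strict complementarity theorem of Goldman and
Tucker~\cite{GT}, they first derive a criterion for a face to be exactly the
optimal set. Each of the $r$ target inequalities is then derived from the
constraints of this face by Farkas multipliers. As these get multiplied by the
unknown parameter, they are chosen with linearly independent supports, so that
they can be computed beforehand. The certificate comprises $2r+1$ index sets.
The verifier recovers the multipliers from $r$ linear systems and inserts them
into a final LP.

For bilevel LPs with a fixed follower's objective, membership in $\npoly$ is
due to Buchheim~\cite{Buchheim}. Zeng~\cite{Zeng} and Henke et
al.~\cite{Henke} convert pessimistic bilevel problems into optimistic ones,
using one copy of the follower's variables for each coupling constraint. These
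arguments describe the optimal set by appending the objective function to the
constraints. In our setting, the appended constraint would be bilinear.

Perturbing the objective function is a classical device. Molodtsov used it to
approximate pessimistic Stackelberg problems by optimistic ones; see Loridan
and Morgan~\cite{LM}. For LPs, small perturbations are exact, as shown by
Mangasarian and Meyer~\cite{MM}; see also Friedlander and Tseng~\cite{FT}.
Mangasarian~\cite{Mangasarian} characterized unique optimality in this way.

\paragraph{Our contribution.}
We prove both parts of the theorem of Buchheim and Duer in full generality,
without using any result from~\cite{BD}. We combine Zeng's copies with exact
perturbation, and we leave the size of the perturbation as an unknown. The
point is that the perturbed objective function is jointly affine in this
unknown and the parameter. The usual certificate for the optimistic scenario
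therefore works for the pessimistic one as well. Strict complementarity, the
criterion for optimal faces, the choice of independent supports, and the
precomputation of multipliers all become unnecessary. They are replaced by
Lemma~\ref{lem:perturb}, which we prove in a few lines, and the verifier solves
a single LP whose coefficients are copied from the input.

We claim no novelty for that lemma itself or for the optimistic certificate.
The hardness proof shortens the reduction of~\cite{BD} to the well-known
binarity construction of Audet et al.~\cite{Audet}.

\paragraph{Outline.}
Section~\ref{sec:prel} states the problem and the two lemmas on LPs that we
use. Hardness is shown in Section~\ref{sec:solution}. Membership in $\npoly$ is
shown in Section~\ref{sec:polyhedron}, where we also derive the tractable
cases as a by-product. A summary follows in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prel}

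We work with the parametric LP in \emph{natural form}
\begin{equation}
  \min\,\{(Cx+c)^\top y \mid Ay\le Bx+b,\ y\in\R^n\}
  \tag{LP$_x$}\label{p:lpx}
\end{equation}
and write $F(x)$ for its set of optimal solutions. This set is empty if the LP
is infeasible or unbounded. The following problem was introduced in~\cite{BD}.

\medskip
\noindent\underline{\textsc{Inverse Linear Feasibility Problem} (InvLFP)}

\smallskip
\noindent
\begin{tabular}{@{}lp{0.8\textwidth}@{}}
Given: & $A\in\Q^{m\times n}$, $B\in\Q^{m\times k}$, $b\in\Q^m$,
  $C\in\Q^{n\times k}$, $c\in\Q^n$, and polyhedra $X\subseteq\R^k$ and
  $Y\subseteq\R^n$, described by rational inequalities.\\[0.5ex]
Question: & (optimistic) Is $F(x)\cap Y\neq\emptyset$ for some $x\in X$?\\
          & (pessimistic) Is $\emptyset\neq F(x)\subseteq Y$ for some $x\in X$?
\end{tabular}
\medskip

In \emph{standard form}, the constraints of the LP read $Ay=Bx+b$, $y\ge0$.
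Writing each equation as two inequalities gives an LP in natural form with the
same variables and the same sets~$F(x)$. We regard standard form as a special
case in this way. No assumptions on rank, boundedness, or degeneracy are made.

\paragraph{Notation.}
Let $[m]\coloneqq\{1,\dots,m\}$. The \emph{active set} of a solution $y$ of
$Ay\le\beta$ is $\{j\in[m]\mid (Ay)_j=\beta_j\}$. For $I\subseteq[m]$ and
$q\in\R^n$, put
\begin{align*}
  K(I)&\coloneqq\{A^\top\mu\mid \mu\le0,\ \mu_j=0\text{ for all }j\notin I\},\\
  \opt_x(q)&\coloneqq\arg\min\,\{q^\top y\mid Ay\le Bx+b\}.
\end{align*}
Thus $K(I)$ is a convex cone that grows with $I$, and $F(x)=\opt_x(Cx+c)$.

\paragraph{Complementary slackness.}
We use three textbook facts on linear programming~\cite{Schrijver}. A feasible
LP with bounded objective value attains its optimum, rational LPs can be
solved in polynomial time, and optimality is characterized by complementary
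slackness:

\begin{lemma}\label{lem:cs}
Let $Ay\le\beta$ be any finite system of real linear inequalities. A solution
with active set $I$ minimizes $q^\top y$ over all solutions if and only if
$q\in K(I)$.
\end{lemma}

For $I\subseteq[m]$, let $Q(I)$ be the set of all triples $(x,y,q)$ with
\[
  Ay\le Bx+b,\qquad (Ay)_j=(Bx+b)_j\quad\forall j\in I,\qquad q\in K(I).
\]
Once $I$ is fixed, this is a linear system in $x$, $y$, $q$, and the
multipliers $\mu$ from the definition of $K(I)$. By Lemma~\ref{lem:cs},
\begin{equation}\label{eq:opt}
  y\in\opt_x(q)\quad\Longleftrightarrow\quad
  (x,y,q)\in Q(I)\ \text{ for some } I\subseteq[m],
\end{equation}
and in the forward direction one can take $I$ to be the active set of~$y$.

\paragraph{Perturbation.}
Subtracting a small multiple of $s$ from the objective vector breaks ties in
favor of large values of $s^\top y$. Part~(ii) of the next lemma and its
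multiplier proof go back to~\cite{MM}; see also~\cite{FT}.

\begin{lemma}\label{lem:perturb}
Let $x\in\R^k$, $q,s\in\R^n$, and $y\in\opt_x(q)$.
\begin{itemize}
\item[(i)] If $\varepsilon>0$ and $z\in\opt_x(q-\varepsilon s)$, then
  $s^\top y\le s^\top z$.
\item[(ii)] If $s^\top y\ge s^\top z$ for all $z\in\opt_x(q)$, then
  $y\in\opt_x(q-\varepsilon s)$ for all sufficiently small $\varepsilon>0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The optimality of $y$ and of $z$ gives
$0\le q^\top(z-y)\le\varepsilon s^\top(z-y)$.

(ii) Let $I\subseteq[m]$ be the active set of $y$, so that $q\in K(I)$ by
Lemma~\ref{lem:cs}. By assumption, $y$ also minimizes $-s^\top z$ subject to
$Az\le Bx+b$ and $q^\top z\le q^\top y$. Applied to this system,
Lemma~\ref{lem:cs} yields a multiplier $\lambda\ge0$ for the last inequality
such that $\lambda q-s\in K(I)$. Whenever $\varepsilon>0$ and
$\varepsilon\lambda\le1$, we obtain
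\[
  q-\varepsilon s=(1-\varepsilon\lambda)\,q+\varepsilon\,(\lambda q-s)\in K(I),
\]
and hence $y\in\opt_x(q-\varepsilon s)$.
\end{proof}

\section{Target solution}\label{sec:solution}

A single target point suffices for the lower bound.

\begin{theorem}[Natural form, RHS]\label{thm:hard}
For LPs in natural form, \textnormal{(InvLFP)} is $\npoly$-hard in both
scenarios, even when $Y=\{0\}$ and $C=0$.
\end{theorem}
\begin{proof}
Given a 3-SAT formula in $n$ variables, represent the $i$-th variable by $x_i$
and its negation by $1-x_i$. Let $X$ be the polytope of all $x\in[0,1]^n$ for
which the literals of each clause sum to at least~$1$. The binary points of $X$
are the satisfying assignments. For every $x$, the LP
\begin{equation}\label{eq:gadget}
  \min\Big\{-\sum_{i=1}^n y_i \;\Big|\;
  y_i\le x_i,\ y_i\le 1-x_i\quad\forall i\in[n]\Big\}
\end{equation}
has the unique optimal solution $y_i=\min\{x_i,1-x_i\}$, $i\in[n]$. This
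solution is zero exactly when $x$ is binary. In either scenario, the answer
for $Y=\{0\}$ is therefore yes if and only if the formula is satisfiable.
\end{proof}

\section{Polyhedral target set}\label{sec:polyhedron}

We turn to the upper bound. Write the target set as
\[
  Y=\{y\in\R^n\mid s_h^\top y\le t_h\text{ for }h=0,\dots,r\},
\]
where we have added the trivial inequality with $s_0=0$ and $t_0=0$. It will
ensure that \eqref{p:lpx} has an optimal solution.

\begin{theorem}[Target polyhedron]\label{thm:np}
For arbitrary target polyhedra, \textnormal{(InvLFP)} belongs to $\npoly$ in
both scenarios.
\end{theorem}
\begin{proof}
By~\eqref{eq:opt}, the optimistic answer is yes if and only if the linear system
\begin{equation}\label{eq:optimistic}
  x\in X,\qquad (x,\,y,\,Cx+c)\in Q(I),\qquad y\in Y
\end{equation}
is feasible for some $I\subseteq[m]$. Hence $I$ serves as a certificate.

In the pessimistic scenario, the certificate is a list
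$I_0,\dots,I_r\subseteq[m]$. We accept it if the system
\begin{equation}\label{eq:pessimistic}
  \left.\begin{aligned}
    &x\in X\\
    &(x,\,y^h,\,Cx+c-\varepsilon s_h)\in Q(I_h)\quad &&\forall h=0,\dots,r\\
    &s_h^\top y^h\le t_h &&\forall h=0,\dots,r
  \end{aligned}\qquad\right\}
\end{equation}
has a solution with $\varepsilon>0$. The system has polynomial size and is
linear in $x$, $\varepsilon$, $y^0,\dots,y^r$, and the multipliers. Acceptance
can thus be decided in polynomial time by maximizing $\varepsilon$ subject
to~\eqref{eq:pessimistic} and $\varepsilon\le1$.

Suppose that \eqref{eq:pessimistic} has a solution with $\varepsilon>0$. Then
$y^h\in\opt_x(Cx+c-\varepsilon s_h)$ for all $h$ by~\eqref{eq:opt}. In
particular, $y^0\in F(x)$. For every $y\in F(x)$ and every $h$,
Lemma~\ref{lem:perturb}\,(i) gives $s_h^\top y\le s_h^\top y^h\le t_h$. Hence
$\emptyset\neq F(x)\subseteq Y$.

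Conversely, suppose that $\emptyset\neq F(x)\subseteq Y$ for some $x\in X$.
Each function $s_h^\top y$ is at most $t_h$ on the nonempty polyhedron $F(x)$,
so it attains its maximum there at some point $y^h$ with
$s_h^\top y^h\le t_h$. By Lemma~\ref{lem:perturb}\,(ii), any small enough
$\varepsilon>0$ satisfies $y^h\in\opt_x(Cx+c-\varepsilon s_h)$ for all~$h$
simultaneously. Choosing $I_h$ as the active set of $y^h$, we obtain a solution
of~\eqref{eq:pessimistic} with $\varepsilon>0$.
\end{proof}

Since singletons are polyhedra, Theorems~\ref{thm:hard} and~\ref{thm:np}
complete the proof of the theorem of Buchheim and Duer.

\begin{corollary}[{\cite[Theorems~3 and~8]{BD}}]\label{cor:main}
In both scenarios and for both forms of the LP, \textnormal{(InvLFP)} with a
polyhedral target set belongs to $\npoly$. In natural form, it is
$\npoly$-complete in both scenarios, even for a target singleton and $C=0$.
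\end{corollary}

System~\eqref{eq:pessimistic} is just the optimistic
system~\eqref{eq:optimistic} for a product of $r+1$ perturbed copies of the LP,
with parameter $(x,\varepsilon)$. All that remains of the pessimistic scenario
is the strict inequality $\varepsilon>0$. To see its role, consider
$\min\{xy\mid 0\le y\le1\}$ with the target inequality $y\le0$. The suitable
parameters form the open ray $x>0$, which our certificates describe by
$x\ge\varepsilon>0$.

The rest of this section collects further consequences of the two proofs.

\begin{remark}[Bilevel LPs]\label{rem:bilevel}
The proof of Theorem~\ref{thm:np} is unchanged if each $t_h$ is an affine
function of~$x$. The target inequalities can then express coupling constraints
and a bound on a leader's objective value. This recovers the membership results
of~\cite{Buchheim}, and it allows the follower's objective vector to depend
affinely on the leader's decision.
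\end{remark}

\begin{remark}[Target basis, one target variable]\label{rem:variants}
Add $y\ge0$ and slack variables to~\eqref{eq:gadget}. For $x\in X$, the
resulting LP in standard form still has a unique optimal solution, with the
same~$y$. The basic solution of the slack basis is thus optimal exactly when
$x$ is binary. Likewise, an additional variable $z=\sum_i y_i\ge0$ vanishes at
the optimum exactly when $x$ is binary. Prescribing an optimal basic solution
by its basis amounts to the polyhedral target condition that all nonbasic
variables vanish. With Theorem~\ref{thm:np}, we obtain $\npoly$-completeness
for $C=0$ with a target basis in the optimistic scenario, and with the target
condition $z=0$ in both scenarios.
\end{remark}

If the target set fixes all but a few variables, there are few certificates to
try. The two scenarios can then be treated together.

\begin{theorem}[Partial target solution]\label{thm:partial}
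Let $Y=\{\bar y\}\times\R^\ell$ with $\bar y\in\Q^{n-\ell}$. In both scenarios,
\textnormal{(InvLFP)} can be decided in time $N$ times a polynomial in the
input size, where
\begin{itemize}
\item[(a)] $N=2^\ell$ if the LP is in standard form,
\item[(b)] $N=(m+1)^\ell$ if the LP is in natural form and $B=0$.
\end{itemize}
In particular, both cases are tractable for a target singleton.
\end{theorem}
\begin{proof}
Describe $Y$ by the inequalities $y_i\le\bar y_i$ and $-y_i\le-\bar y_i$ for
$i\in[n-\ell]$. For a yes-instance, take a suitable parameter $x$ and a point
$y\in F(x)\cap Y$ with active set~$I$. In the optimistic scenario, the
certificate $I$ is accepted. In the pessimistic scenario, the left-hand side of
each target inequality is constant on $F(x)\subseteq Y$. We may therefore
choose $y^0=\dots=y^r=y$ in the proof of Theorem~\ref{thm:np}, so that
$(I,\dots,I)$ is accepted. For a no-instance, no certificate is accepted. It
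thus suffices to list at most $N$ sets that include, for every $x$, the active
sets of all feasible points in~$Y$.

(a) The inequalities arising from the equations are always active. For
$i\le n-\ell$, the inequality $y_i\ge0$ is active exactly when $\bar y_i=0$.
Only $\ell$ inequalities remain undecided.

(b) After substituting $\bar y$, the $j$-th constraint reads $g_j(w)\le0$, where
$g_j$ is an affine function of the free part $w\in\R^\ell$ and does not depend
on~$x$. The affine functions vanishing at a given $w$ form a vector space of
dimension~$\ell$. Hence the active set at $w$ equals
$\{j\in[m]\mid g_j\in\operatorname{span}\{g_i\mid i\in J\}\}$ for some
$J\subseteq[m]$ with $|J|\le\ell$. There are at most $(m+1)^\ell$ such
sets~$J$, and each candidate is computed by Gaussian elimination.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A linear inequality holds for all optimal solutions of a solvable LP exactly
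when it holds for some optimal solution after some perturbation of the
objective function that rewards violating it. Since the size of this
perturbation enters the optimality conditions linearly, the pessimistic
scenario of (InvLFP) needs no other optimality conditions than the optimistic
one. Table~\ref{tab:overview} lists the results of~\cite{BD} proved here. We
have not revisited their results on pessimistic target bases, on hardness for
a fixed right-hand side, or on oracle-defined target sets.

\begin{table}[ht]
\centering
\small
\begin{tabular}{llll}
\textbf{Setting} & \textbf{Result} & \textbf{In~\cite{BD}} & \textbf{Here}\\
\toprule
Target polyhedron & in $\npoly$ & Th.~8 & Cor.~\ref{cor:main}\\
Singleton, natural, $C=0$ & $\npoly$-complete & Th.~3 & Cor.~\ref{cor:main}\\
\midrule
Basis, optimistic, $C=0$ & $\npoly$-complete & Th.~6 & Rem.~\ref{rem:variants}\\
One target variable, $C=0$ & $\npoly$-complete & Th.~9 & Rem.~\ref{rem:variants}\\
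$\{\bar y\}\times\R^\ell$, standard & FPT in $\ell$ & Th.~5, Th.~11
  & Th.~\ref{thm:partial}\,(a)\\
$\{\bar y\}\times\R^\ell$, natural, $B=0$ & XP in $\ell$ & Th.~4, Rem.~2
  & Th.~\ref{thm:partial}\,(b)\\
\bottomrule
\end{tabular}
\caption{The main theorem (top) and its by-products (bottom). Unless a scenario
is named, a result holds in both.}
\label{tab:overview}
\end{table}

\end{document}
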